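# Enforcing the Bilevel Tree Inequalities of the Capacitated Vertex Separator Problem with a Polynomial-Size Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the capacitated vertex separator problem, as few vertices as possible are deleted from a graph so that the remaining components fit into $k$ shores of capacity $b$. Furini, Ljubić, Malaguti, and Paronuzzi derived component, degree, and Benders inequalities for this problem and separated them in polynomial time at integer points. We introduce one family that dominates the tightened versions of all three, and we construct a linear relaxation that implies this entire family. Its size is polynomial, with an exponent independent of $b$ and $k$. Consequently, every fractional point that violates one of these inequalities can be cut off in polynomial time. The cut may lie outside the families, whose exact separation in tightened form is NP-hard. The relaxation also implies the cover inequalities with right-hand side up to any fixed constant. We prove that polynomial size is impossible in general for unrestricted cover inequalities and for bin-packing inequalities. The construction uses sorting networks and has a large exponent. On a graph with $n$ vertices and $m$ edges, a subsystem of size $O(n(n+m))$ already implies the three untightened families.

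**Keywords:** graph decomposition • valid inequalities • extended formulations • separation • sorting networks

## 1. Introduction

We consider the task of breaking a graph into small pieces by deleting few vertices, and we ask how strong a linear relaxation of it can be while remaining solvable in polynomial time. The problem is the following.

**Definition 1 (Capacitated Vertex Separator Problem).** An instance of the CVSP consists of a simple graph $G=(V,E)$ and integers $k\ge2$ and $1\le b\le |V|$. A set $S\subseteq V$ is *feasible* if the components of $G-S$ can be grouped into at most $k$ *shores* of at most $b$ vertices each. A feasible set of minimum cardinality is sought.

The CVSP models the decomposition of a matrix into blocks (Borndörfer et al. 1998) and the containment of an infection in a network. Exchanging the objective with the capacity gives a companion problem.

**Definition 2 (MinMaxC).** Given $G$ and an integer budget $0\le\beta<|V|$, choose $S\subseteq V$ with $|S|\le\beta$ so as to minimize the order of a largest component of $G-S$.

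Furini et al. (2022) treat both problems as Stackelberg games. They obtain three exponential families of inequalities, all indexed by subtrees of $G$, and separate each in polynomial time at integer points. At fractional points they give an exact polynomial method only for the untightened Benders inequalities. They reduce the separation of degree inequalities to a prize-collecting Steiner tree problem, and they do not separate component inequalities, which perform best among the three in their experiments.

### 1.1. Notation

Let $n=|V|$ and $m=|E|$, and let $A$ contain the arcs $(v,w)$ and $(w,v)$ for each $vw\in E$. We write $\chi^S$ for the incidence vector of $S$, $x(W)=\sum_{v\in W}x_v$, and $\alpha^+=\max\{\alpha,0\}$. Subgraphs are identified with their vertex sets in sums and cardinalities.

A set $S$ is *admissible* if every component of $G-S$ has at most $b$ vertices. Feasible sets are admissible, and the converse holds for $k\ge n$.

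A subtree $T$ of $G$, not necessarily induced, is *oversized* if $\delta:=|T|-b$ is positive. The *branches* at $v\in T$ are the components of $T-v$, and $\mathcal B_T(v)$ is their collection. If $T$ is rooted at $r$, then $T_v$ consists of $v$ and its descendants. For $v\ne r$, we call $T-T_v$ the *upper branch* at $v$. Every tree has a *centroid*, that is, a vertex whose branches have at most $|T|/2$ vertices each.

### 1.2. Paper Contributions

Section 2 recalls the known inequalities. Section 3 introduces the *excess inequalities*. They dominate the tightened component, degree, and Benders inequalities, and they include facets that these families together do not imply.

Section 4 contains the main result, Theorem 1. For each fixed $p$, one can construct in polynomial time a linear relaxation that implies all excess inequalities and all cover inequalities with right-hand side at most $p$.

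Section 5 derives a polynomial cutting procedure for arbitrary rational points and shows that exact separation of the tightened families is NP-hard. It also proves that Theorem 1 cannot be extended to the bin-packing inequalities, to all cover inequalities, or to all inequalities valid for subtrees. Section 6 treats the MinMaxC, and Section 7 concludes. The results are theoretical, and no experiments are reported.

### 1.3. Literature Review

Exact methods for the CVSP are due to Borndörfer et al. (1998), Bastubbe and Lübbecke (2020), and Furini et al. (2022). Oosten et al. (2007) and Ben-Ameur et al. (2015) study the polytope of admissible sets. Their projected metric inequalities count paths from a root and are close relatives of the tree inequalities considered here. Papazaharias and Walteros (2023) study tree-based cuts for edge deletion. Our flow system strengthens the pairwise-connectivity models used by Shen et al. (2012) and Lee (2019).

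The simplest tightened inequalities require one deletion in every connected set of $b+1$ vertices. Kumar and Lokshtanov (2016) solve the corresponding linear program in time $n^{O(b)}$, which color coding improves to $2^{O(b)}n^{O(1)}$ (see Casel et al. 2024). The procedure of Fiorini et al. (2021), applied to standard monotone formulas for connectivity and counting, implies these inequalities with size $n^{O(\log n)}$. To our knowledge, no polynomial bound was known even for this subfamily when $b$ is part of the input.

Our construction draws on several existing ideas. Walking backward through a monotone circuit is the game of Karchmer and Wigderson (1990). Hrubeš (2012) and Göös et al. (2018) linked this game to extended formulations, and Bazzi et al. (2017) used it for knapsack cover inequalities. Sorting networks appear in other extended formulations (Goemans 2015, Hojny and Roy 2024). Conditioning on partial assignments follows Sherali and Adams (1990) and Balas (1998). We add the observation that routes through a sorting network can be summed both by their starts and by their ends, and we combine it with path constraints in $G$. The two sums yield the two terms of a tightened coefficient.

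## 2. The Canonical IP Formulation

Let $x_v=1$ indicate that $v$ is deleted. The CVSP amounts to minimizing $x(V)$ over binary vectors subject to the *bin-packing inequalities* $x(W)\ge1$. There is one for each $W\subseteq V$ such that the components of $G[W]$ do not fit into $k$ shores.

For an oversized tree $T$, Furini et al. (2022) add inequalities
$$\sum_{v\in T}c_vx_v\ge\delta \tag{1}$$
with three choices of coefficients:

- *Component inequalities:* $c_v=|T|-\max\{|B|:B\in\mathcal B_T(v)\}$.
- *Degree inequalities:* $c_v=b(\deg_T(v)-1)+1$.
- *Benders inequalities:* for an arbitrary root $r$, $c_r=|T|-1$ and $c_v=2|T_v|-1$ for $v\neq r$.

The *tightened* version of (1) has coefficients $\min\{c_v,\delta\}$. For $\delta=1$, all three tightened versions equal the *connectivity inequality* $x(T)\ge1$. The *star inequalities* are the tightened component inequalities of the stars formed by a vertex and its neighbors.

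Finally, the *cover inequalities* of Borndörfer et al. (1998) can be written as
$$x(W)\ge q\qquad\text{for } G[W]\ q\text{-connected and } |W|\ge b+q. \tag{2}$$

## 3. Excess Inequalities

### 3.1. A Follower That Counts the Excess

Suppose that the follower in the Stackelberg game collects the total capacity violation. For a forest $F$, this is $\operatorname{ex}(F)=\sum_K(|K|-b)^+$, where $K$ ranges over the components of $F$. For an oversized tree $T$ and $v\in T$, define
$$a_v=\operatorname{ex}(T)-\operatorname{ex}(T-v)=\delta-\sum_{B\in\mathcal B_T(v)}(|B|-b)^+=1-b+\sum_{B\in\mathcal B_T(v)}\min\{b,|B|\}. \tag{3}$$
We have $a_v\ge1$. This follows from the last expression if some branch has at least $b$ vertices, and otherwise $a_v=\delta$. The next inequality is a submodular covering constraint in the sense of Wolsey (1982).

**Proposition 1.** *For every oversized tree $T$, the incidence vectors of admissible sets satisfy the excess inequality*
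$$\sum_{v\in T}a_vx_v\ge\delta. \tag{4}$$
*If $G=T$, no coefficient can be decreased without cutting off an admissible set.*

**Proof.** Let $S$ be admissible, and delete the vertices of $S\cap T$ from $T$ one at a time. The excess falls from $\delta$ to $0$. Suppose that $v$ lies in the component $K$ when it is deleted. If $|K|\le b$, the excess does not change. Otherwise it falls by $1-b+\sum_{B\in\mathcal B_K(v)}\min\{b,|B|\}$. This is at most $a_v$, since distinct branches of $K$ at $v$ lie in distinct branches of $T$ at $v$. Summing gives (4).

For the second claim, it suffices to place each $v$ in an admissible set that satisfies (4) with equality. Root $T$ at $v$ and start with $S=\{v\}$. Process each child $c$ of a vertex of $S$ once, as follows. If $|T_c|>b$, choose a $b$-vertex subtree of $T_c$ containing $c$, and add to $S$ the other vertices of $T_c$ that are adjacent to it.

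At the end, the components of $T-S$ correspond to the children $c$ of vertices of $S$, and they have $\min\{b,|T_c|\}$ vertices. The upper branch at each $w\in S\setminus\{v\}$ has at least $b$ vertices. Hence (3) gives $\sum_{w\in S}a_w=|S|+|T-S|-b=\delta$. □

### 3.2. Comparison with Component, Degree, and Benders Inequalities

**Proposition 2.** *For every oversized tree and each of the three choices in (1), $a_v\le\min\{c_v,\delta\}$ for all $v\in T$.*

**Proof.** Equation (3) shows $a_v\le\delta$. Bounding every term of its last sum by $b$ gives the degree coefficient. Bounding the term of a largest branch by $b$, and every other term by $|B|$, gives the component coefficient. The component coefficient is at most $|T|-1$ at a root and at most $|T_v|$ elsewhere. It is therefore at most the Benders coefficient, as Furini et al. (2022, proposition 8) already showed. □

The gain persists when all the known inequalities are imposed together.

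**Proposition 3.** *There is an instance with a facet-defining excess inequality that is not implied by the inequalities of Section 2 and the bounds $0\le x\le1$.*

**Proof.** Let $G$ be a path $v_1v_2v_3$ with four leaves attached to each $v_i$. Let $L$ be the set of twelve leaves, $b=4$, and $k=15$. The excess inequality of $G$ is
$$5x_{v_1}+9x_{v_2}+5x_{v_3}+x(L)\ge11.$$
The following feasible sets satisfy it with equality:

- any eleven leaves;
- $v_1$ with six leaves not adjacent to it, and likewise for $v_3$;
- $v_2$ with one leaf of $v_1$ and one leaf of $v_3$.

These include fifteen linearly independent vectors. The feasible polytope is full-dimensional, because $V$ and all sets $V\setminus\{v\}$ are feasible. So the inequality defines a facet, and a finite system of valid inequalities implies it only if the system contains a positive multiple of it.

The inequalities (1) with full support, tightened or not, have right-hand side $11$ and coefficient at least $10$ at $v_2$. All remaining inequalities have smaller support or equal coefficients. □

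## 4. Extended Formulations

### 4.1. A Flow Formulation

Let $y_{uv}$ indicate that $u$ and $v$ survive in the same component, and let $f_{uvw}$ stand for $y_{uv}x_w$. Consider the following system of size $O(n(n+m))$:
$$
\begin{aligned}
&y_{uu}=1-x_u && u\in V, &&\text{(5a)}\\
&y_{uw}\ge y_{uv}-f_{uvw} && u\in V,\ (v,w)\in A, &&\text{(5b)}\\
&0\le f_{uvw}\le x_w && u\in V,\ (v,w)\in A, &&\text{(5c)}\\
&\textstyle\sum_{u\in V} f_{uvw}\le b\,x_w && (v,w)\in A, &&\text{(5d)}\\
&\textstyle\sum_{u\in V} y_{uv}\le b\,(1-x_v) && v\in V, &&\text{(5e)}\\
&0\le x\le1,\quad y\ge0. && &&\text{(5f)}
\end{aligned}
$$
With the stated meaning of $y$ and $f$, every admissible set gives a solution.

**Proposition 4.** *Every solution of (5) satisfies all untightened component, degree, and Benders inequalities. It also satisfies the excess inequality of every tree with at least $2b$ vertices.*

**Proof.** Root an oversized tree $T$ at a centroid $r$, and let $\pi(c)$ be the parent of $c$. Applying (5a) and (5b) along the path from $u\in T$ to $r$ gives
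$$y_{ur}\ge1-x_u-\sum_{c\ne r:\ u\in T_c}f_{u,c,\pi(c)}.$$
By (5c) and (5d), $\sum_{u\in T_c}f_{u,c,\pi(c)}\le\min\{b,|T_c|\}\,x_{\pi(c)}$. Summing over $u\in T$ and using (5e), we obtain
$$b(1-x_r)\ge|T|-x(T)-\sum_{c\ne r}\min\{b,|T_c|\}\,x_{\pi(c)}.$$
This reads $\sum_{v\in T}\rho_vx_v\ge\delta$, where $\rho_r=a_r$ and
$$\rho_v=1+\sum_{c:\ \pi(c)=v}\min\{b,|T_c|\}\qquad(v\ne r).$$

For $v\ne r$, the upper branch has at least $|T|/2$ vertices and is a largest branch. The component coefficient is therefore $|T_v|\ge\rho_v$, and the Benders coefficients are no smaller. The degree coefficient is at least $\rho_v$ because $v$ has $\deg_T(v)-1$ children. Proposition 2 handles $v=r$.

If $|T|\ge2b$, every upper branch has at least $b$ vertices, so $\rho=a$. □

System (5) misses some inequalities of smaller trees. On a four-vertex path with $b=3$, it admits $x=(0,\frac13,\frac13,0)$, which violates $x(V)\ge1$. To see this, take $y_{uv}=1-x(P)$ for the $u$–$v$ path $P$, and take $f_{uvw}=x_w$ on arcs pointing away from $u$ and $0$ on the others.

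### 4.2. Lifting Along a Sorting Network

An oversized tree rooted at $r$ has at least $\delta$ vertices outside the surviving component of $r$. We use a sorting network to select $\delta$ of them, in such a way that each selection depends on only $O(\log n)$ bits.

Identify $V$ with the positions $1,\dots,n$. A *comparator* on positions $i<j$ puts the larger of its inputs at $i$, its *top*, and the smaller at $j$. A network of depth $d$ is a sequence of $d$ layers, each consisting of comparators on disjoint pairs. Ajtai et al. (1983) construct, in deterministic polynomial time, a network of depth $d=O(\log n)$ that sorts every input into nonincreasing order. Fix this network, and let $\Gamma$ be its set of comparators.

For $K\subseteq V$, run the network on $\chi^K$. Put $s_K(g)=1$ if comparator $g$ receives $0$ at its top and $1$ at its other position, so that it exchanges them. Otherwise put $s_K(g)=0$.

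A *route* $\omega$ is a sequence of positions $i_0,\dots,i_d$ in which $i_\ell\neq i_{\ell-1}$ is allowed only if these two positions form a comparator of layer $\ell$. Its *start* is $i_0$ and its *end* is $i_d$. Let $\Gamma(\omega)$ be the set of comparators through which it passes, whether or not it changes position there. For $g\in\Gamma(\omega)$, put $\omega(g)=1$ if the route changes position at $g$, and $\omega(g)=0$ otherwise. There are at most $n2^d$ routes.

A pair $(\omega,D)$ with $D\subseteq\Gamma(\omega)$ is a *witness* if $\operatorname{end}(\omega)>b$ and $\omega$ leaves every comparator of $\Gamma(\omega)\setminus D$ at its top.

**Lemma 1.** *Let $(\omega,D)$ be a witness and let $|K|\le b$. If $s_K(g)=\omega(g)$ for all $g\in D$, then $\operatorname{start}(\omega)\notin K$.*

**Proof.** On input $\chi^K$, the value seen along $\omega$ never decreases. At a comparator in $D$ the route follows its value, and at any other comparator it receives the maximum. The final value is $0$, because $\operatorname{end}(\omega)>|K|$. □

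The *labels* are the elements of $V\cup(V\times\Gamma)$. An admissible set $S$ assigns the bit $\chi^S_v$ to the label $v$ and the bit $s_{K_r}(g)$ to the label $(r,g)$. Here $K_r$ is the component of $r$ in $G-S$, and $K_r=\emptyset$ if $r\in S$.

A *pattern* is an assignment of bits to some of the labels. We write $[r,\omega,D]$ for the pattern that assigns $\omega(g)$ to $(r,g)$ for each $g\in D$. For $p\ge1$, let $\Sigma_p$ consist of the patterns whose domain is contained in a set
$$R\ \cup\ \big(\{r\}\times(\Gamma(\omega_1)\cup\dots\cup\Gamma(\omega_p))\big),$$
where $R\subseteq V$, $|R|\le p$, $r\in V$, and $\omega_1,\dots,\omega_p$ are routes. This family is closed under restriction, and
$$|\Sigma_p|\le n^{p+1}(n2^d)^p\,3^{p(d+1)}=n^{O(p)}.$$

For each $\sigma\in\Sigma_p$, introduce a vector $z^\sigma=(t^\sigma,x^\sigma,y^\sigma,f^\sigma)$ that satisfies (5) with the constant $1$ replaced by $t^\sigma$. In particular, $z^\sigma\ge0$. Link these vectors by
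$$
\begin{aligned}
&t^\emptyset=1,\qquad x^\emptyset=x, && &&\text{(6a)}\\
&z^\sigma=z^{\sigma_0}+z^{\sigma_1} &&\text{if }\sigma_0,\sigma_1\in\Sigma_p\text{ are the two extensions of }\sigma\text{ to one more label}, &&\text{(6b)}\\
&x^\sigma_v=\sigma(v)\,t^\sigma &&\text{if }v\in V\text{ is in the domain of }\sigma, &&\text{(6c)}\\
&y^\sigma_{ur}=0 &&\text{if }\sigma\text{ extends }[r,\omega,D]\text{ for a witness }(\omega,D)\text{ with start }u. &&\text{(6d)}
\end{aligned}
$$
A pattern is considered to extend itself. Let $Q_p$ be the projection of the whole system onto $x$.

We record two consequences. First, (5a)–(5c) give $y^\sigma_{ur}\ge t^\sigma-x^\sigma(P)$ for every $u$–$r$ path $P$ in $G$, including its ends. Hence
$$y^\sigma_{ur}=0\quad\Longrightarrow\quad x^\sigma(P)\ge t^\sigma\ \text{ for every }u\text{–}r\text{ path }P. \tag{7}$$
Second, consider a binary decision tree that queries labels, none twice on a root-to-leaf path. Each leaf determines a pattern. If all these patterns belong to $\Sigma_p$, then repeated use of (6b) gives
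$$\sum_{\text{leaves }\sigma}z^\sigma=z^\emptyset. \tag{8}$$

### 4.3. Strength of the Lifted Formulation

Fix $W\subseteq V$ and run the network on $\chi^W$. Call a comparator *free* if its two inputs are equal. A *$W$-route* is a route $\omega$ that starts in $W$ and has $\omega(g)=s_W(g)$ at every nonfree $g\in\Gamma(\omega)$. Let $D(\omega)$ be the set of free comparators in $\Gamma(\omega)$. For a fixed $r\in V$, the *pattern of $\omega$* is $[r,\omega,D(\omega)]\in\Sigma_p$.

**Lemma 2.**

1. *Every $W$-route $\omega$ ends in $\{1,\dots,|W|\}$. If its end exceeds $b$, then $(\omega,D(\omega))$ is a witness.*
2. *For each $u\in W$, there is a decision tree whose leaves correspond bijectively to the $W$-routes with start $u$ and carry their patterns. The same holds for the $W$-routes with a given end $j\le|W|$.*
3. *Two distinct $W$-routes whose patterns agree on their common labels have distinct starts.*

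**Proof.** On input $\chi^W$, the value is constant along any route that follows $s_W$ at the nonfree comparators. Such a route therefore starts in $W$ if and only if it ends in $\{1,\dots,|W|\}$. In that case it carries the value $1$, so it leaves each nonfree comparator at the top. This proves part 1.

For part 2, trace a route forward from $u$. Follow $s_W(g)$ at a nonfree comparator $g$. At a free comparator, query $(r,g)$ and change position exactly when the answer is $1$. The possible outcomes are precisely the $W$-routes with start $u$. The same rule traces a route backward from $j$, and by the first paragraph every outcome starts in $W$.

For part 3, suppose that two distinct $W$-routes have the same start. The first comparator $g$ at which they part is free, and their patterns differ at $(r,g)$. □

**Theorem 1.** *For every $p\ge1$, the system defining $Q_p$ has size $n^{O(p)}$ and can be constructed deterministically in time $n^{O(p)}$. The exponent does not depend on $b$ or $k$. The polytope $Q_p$ contains the incidence vector of every admissible set, and every point of $Q_p$ satisfies*

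- *(a) all excess inequalities, and hence all component, degree, and Benders inequalities, tightened or not, including the connectivity and star inequalities;*
- *(b) all cover inequalities (2) with $q\le p$.*

**Proof.** The patterns and the at most $n4^d$ witnesses can be enumerated in time $n^{O(p)}$. This gives the bounds on size and time.

*Validity.* Let $S$ be admissible, with associated solution $(x,y,f)$ of (5). Put $z^\sigma=(1,x,y,f)$ if $\sigma$ agrees with the bits assigned by $S$, and $z^\sigma=0$ otherwise. The copies of (5) and constraints (6a)–(6c) hold by construction. Constraint (6d) follows from Lemma 1 with $K=K_r$.

*Part (a).* The vector $z^\emptyset$ solves (5), so Proposition 4 covers the trees with $|T|\ge2b$. Let $b<|T|<2b$, and root $T$ at a centroid $r$. Every branch at $r$ has fewer than $b$ vertices, so $a_r=\delta$. At $v\ne r$, only the upper branch can exceed $b$, so $a_v=\delta-(\delta-|T_v|)^+$. Thus
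$$a_v=\min\{\delta,|T_v|\}\qquad\text{for all }v\in T.$$

Let $W$ be the vertex set of $T$, and write $z^\omega$ for the vector indexed by the pattern of a $W$-route $\omega$. Part 2 of Lemma 2 and (8) give the following identities, with sums over $W$-routes:
$$\sum_{\operatorname{start}(\omega)=u}z^\omega=z^\emptyset\quad(u\in W),\qquad\qquad\sum_{\operatorname{end}(\omega)=j}z^\omega=z^\emptyset\quad(j\le|W|). \tag{9}$$
Let $\Omega$ be the set of $W$-routes that end in $\{b+1,\dots,b+\delta\}$. For $v\in T$, put
$$X_v=\sum_{\omega\in\Omega:\ \operatorname{start}(\omega)\in T_v}x_v^\omega.$$
Since all variables are nonnegative, the first identity in (9) gives $X_v\le|T_v|\,x_v$. The second gives $X_v\le\delta x_v$ and $\sum_{\omega\in\Omega}t^\omega=\delta$.

For $\omega\in\Omega$, let $P_\omega$ be the path in $T$ from $\operatorname{start}(\omega)$ to $r$. Part 1 of Lemma 2, (6d), and (7) give $x^\omega(P_\omega)\ge t^\omega$. A vertex $v$ lies on $P_\omega$ exactly when $\operatorname{start}(\omega)\in T_v$. Therefore
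$$\delta=\sum_{\omega\in\Omega}t^\omega\le\sum_{\omega\in\Omega}x^\omega(P_\omega)=\sum_{v\in T}X_v\le\sum_{v\in T}\min\{\delta,|T_v|\}\,x_v.$$
This is (4). The other inequalities in (a) follow from Proposition 2.

*Part (b).* Let $W$ and $q\le p$ be as in (2), and fix $R\subseteq W$ with $|R|=q$. Build a decision tree that first queries the labels in $R$ and stops if all answers are $1$. Otherwise, let $r$ be the first vertex with answer $0$. Trace $W$-routes backward from $b+1,\dots,b+q$, using the labels $(r,g)$ and reusing any answer already obtained. All leaf patterns belong to $\Sigma_p$. By (8), it suffices to prove $x^\sigma(W)\ge q\,t^\sigma$ at every leaf $\sigma$.

If all answers on $R$ are $1$, this follows from (6c). Otherwise $x^\sigma_r=0$. By Lemma 2, the $q$ routes have distinct starts $u_1,\dots,u_q\in W$, and (6d) gives $y^\sigma_{u_ir}=0$ for each $i$.

If some $u_i$ equals $r$, then (7) for the one-vertex path gives $t^\sigma=0$, and the claim holds. If not, the fan version of Menger's theorem supplies $q$ paths in the $q$-connected graph $G[W]$ that join $r$ to $u_1,\dots,u_q$ and pairwise share only $r$. Each has $x^\sigma$-weight at least $t^\sigma$ by (7). Since $x^\sigma_r=0$, we obtain $x^\sigma(W)\ge q\,t^\sigma$. □

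The best branch-and-cut configuration of Furini et al. (2022) strengthens the canonical model with tightened component inequalities, star inequalities, and cover inequalities with $q\le2$. All of these hold throughout $Q_2$.

## 5. Separation

### 5.1. Separation at Fractional Points

**Corollary 1.** *Fix $p$. Given an instance and a rational vector $x^*$, one can in polynomial time either find a valid inequality violated by $x^*$ or certify that $x^*$ satisfies all inequalities listed in Theorem 1. One can also compute in polynomial time a lower bound for the CVSP that is at least the linear programming bound of those inequalities.*

**Proof.** Write the lifted system as $Mx+Nz\ge e$. If it is feasible for $x=x^*$, then Theorem 1 applies. Otherwise, linear programming yields a Farkas vector $\eta\ge0$ with $\eta^\top N=0$ and $\eta^\top Mx^*<\eta^\top e$. The inequality $\eta^\top Mx\ge\eta^\top e$ is valid for $Q_p$, and hence for the CVSP. For the bound, minimize $x(V)$ over $Q_p$. □

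### 5.2. Exact Separation

The cut in Corollary 1 need not belong to any of the named families. Unless P = NP, this freedom is necessary. For connectivity inequalities alone, the next statement is the familiar hardness of finding a lightest connected subgraph of prescribed order.

**Proposition 5.** *It is NP-hard to decide whether a given $x^*\in[0,1]^V$ violates an excess inequality. The same holds for the connectivity inequalities and for each of the three tightened families.*

**Proof.** Take a set cover instance with elements $1,\dots,\nu$, where $\nu\ge1$, with $\mu$ sets, and with target $1\le\tau\le\mu$. Add an element $0$ to every set. For each element $i$, create a path $Z_i$ on $2\mu$ vertices and call one end its *head*. For each set, create a vertex adjacent to the heads of its elements. Put $b=2\mu(\nu+1)+\tau-1$. Let $x^*$ equal $1/(\tau+1)$ on the set vertices and $0$ elsewhere.

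If $\tau$ sets form a cover, then their vertices and all the paths form a connected set of $b+1$ vertices and weight less than $1$. The resulting violated connectivity inequality belongs to all five families.

Now suppose that every cover has at least $\tau+1$ sets, and let $T$ be oversized. Then $\delta\le\mu$, and $T$ omits fewer than $\mu$ vertices of $G$. Hence $T$ contains a subpath of each $Z_i$ that includes the head and has at least $\delta$ vertices.

A set vertex $v\in T$ that is not a leaf has two branches containing heads, each with at least $\delta$ vertices. Every branch at $v$ then has at most $|T|-1-\delta<b$ vertices, so $a_v=\delta$. Each head is adjacent to such a vertex, namely its successor on the path in $T$ to another head. These vertices thus form a cover, which gives $\sum_va_vx_v^*\ge\delta$. By Proposition 2, no inequality of the five families is violated. □

### 5.3. Bin-Packing, Cover, and General Tree Inequalities

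The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. We use three published results.

- **(F1)** Let $Q$ be a projection of a polyhedron defined by $N$ inequalities and any number of equations. A matrix of slacks of inequalities valid for $Q$, evaluated at points of $Q$, has nonnegative rank at most $N+1$ (Yannakakis 1991, Braun et al. 2015).
- **(F2)** For an odd vertex set $U$ and a perfect matching $M$ of the complete graph on $\ell$ vertices, $\ell$ even, let $c(U,M)$ count the edges of $M$ leaving $U$. The matrix with entries $c(U,M)-1$ has nonnegative rank $2^{\Omega(\ell)}$ (Rothvoss 2017).
- **(F3)** There is an infinite sequence of graphs $H$ for which the matrix with entries $1-|C\cap I|$, over cliques $C$ and stable sets $I$, has nonnegative rank superpolynomial in $|V(H)|$. Indeed, superpolynomially many rectangles are needed to cover its support (Göös 2015, Balodis et al. 2021).

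Our use of (F2) is in the spirit of Göös et al. (2018) and Fiorini et al. (2021).

**Theorem 2.** *In each case below, there is an infinite sequence of instances on which every extended formulation that contains all feasible solutions and implies the given inequalities has the stated size.*

- *(a) All bin-packing inequalities, with $k=2$: size $2^{\Omega(n^{1/3})}$.*
- *(b) All inequalities valid for the admissible sets of some subtree of $G$, with $k=n$: size $2^{\Omega(n^{1/3})}$.*
- *(c) All cover inequalities, with $k=n$ and any fixed $b$: superpolynomial size.*

**Proof.** Let $h\ge3$ be odd. Let $\Delta$ be the matrix with entries $c(U,M)-1$ for the complete graph $K_{2h}$, restricted to sets with $|U|=h$. It contains the matrix of (F2) for $\ell=h-1$. Indeed, match the other $h+1$ vertices in fixed pairs, and enlarge each odd set to size $h$ by adding whole pairs. So $\Delta$ has nonnegative rank $2^{\Omega(h)}$.

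To build $G$, create a path $Z_i$ on $h^2$ vertices for each vertex $i$ of $K_{2h}$, with one end as its head. For each edge $e=ij$, create a vertex $v_e$ adjacent to the heads of $Z_i$ and $Z_j$. Add a vertex $o$ adjacent to all $v_e$. Let $Z$ be the union of the paths, and put
$$b=h^3+\binom h2+1<(h+1)h^2.$$
Then $n=\Theta(h^3)$. For a perfect matching $M$, let $W_M=Z\cup\{v_e:e\in M\}$. The graph $G[W_M]$ has $h$ components, and any $\gamma=(h+1)/2$ of them together have more than $b$ vertices.

(a) The components of $G[W_M]$ do not fit into two shores, so $x(W_M)\ge1$ is a bin-packing inequality. For $|U|=h$, delete $o$ and every $v_e$ with $e$ leaving $U$. Two shores of $b-1$ vertices remain, so this set is feasible. Its slack is $c(U,M)-1$, and (F1) applies to $\Delta$.

(b) The set $W_M\cup\{o\}$ induces a tree. If an admissible set of this tree avoids $Z\cup\{o\}$, then it retains at most $\gamma-1$ of the $h$ vertices $v_e$, and so deletes at least $\gamma$ of them. Hence
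$$\sum_{e\in M}x_{v_e}+\gamma\,x(Z\cup\{o\})\ge\gamma$$
is valid for the tree. For $|U|=h$, delete from $G$ every $v_e$ with $e\not\subseteq U$. The component of $o$ has $b$ vertices and all other components are paths $Z_i$, so this set is feasible. Its slack is $(h+c(U,M))/2-\gamma=(c(U,M)-1)/2$, and (F1) applies to $\Delta/2$.

(c) Take $H$ from (F3). Obtain $G$ by replacing each vertex with a clique of $b$ vertices and each edge with a complete bipartite graph. A clique $C$ of $H$ with $|C|\ge2$ gives a clique $W$ of $G$ and the cover inequality $x(W)\ge b|C|-b$. A stable set $I$ of $H$ gives the feasible set that deletes the cliques of all vertices outside $I$. The slack is $b(1-|C\cap I|)$. Omitting the rows with $|C|\le1$ lowers the nonnegative rank by at most $|V(H)|+1$, so (F1) and (F3) give the claim. □

## 6. Extension to the MinMaxC

Let $\lambda$ denote the order of a largest remaining component. The counterparts of (1) are
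$$\sum_{v\in T}c_vx_v\ge|T|-\lambda, \tag{10}$$
with component or Benders coefficients, for subtrees with at least two vertices.

**Corollary 2.** *The MinMaxC has a linear relaxation, constructible in polynomial time, that implies all inequalities (10).*

**Proof.** Write $Q_1(b)$ for the polytope of Theorem 1 with capacity $b$. Take the convex hull of the nonempty sets among
$$\{(x,\lambda):x\in Q_1(b),\ x(V)\le\beta,\ \lambda=b\},\qquad b=1,\dots,n.$$
It contains every solution of the MinMaxC, paired with its objective value. The disjunctive formulation of Balas (1998) describes it with one scaled copy of each system, and hence with polynomial size. On the set with index $b$, inequality (10) follows from Theorem 1 if $|T|>b$ and from $x\ge0$ otherwise. It therefore holds on the convex hull. □

## 7. Conclusions

The tightened component, degree, and Benders inequalities are dominated by a single family, and one linear program of polynomial size enforces that family at all points. Cover inequalities with bounded right-hand side can be included. Unrestricted cover inequalities and bin-packing inequalities cannot be included at polynomial size in general.

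The depth constant of the sorting network makes $Q_p$ unsuitable for direct computation, whereas system (5) is small enough to be tested. It remains open whether the trees with fewer than $2b$ vertices can be handled with a small exponent.
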